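\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Local Limit Estimates for the Length of the Longest Common
Subsequences in Random Words With an Omitted Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $LC_n$ be the length of the longest common subsequences of two independent
words, each made of $n$ i.i.d.\ letters from a finite alphabet. Assume that at
least two letters can occur in both words, and that some letter can occur in
only one of them. We bound $\bbP(LC_n=k)$ from above and from below, for all $n$
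and all $0\le k\le n$, by expressions of the form
$Cn^{-1/2}\exp(-c(k-\E LC_n)^2/n)$. This refines the linear order of the
variance into the order of each point probability. We also show that the total
variation distance between $LC_n$ and $LC_n+1$ tends to zero. Finally, for all
but countably many values of the probability of the omitted letters, we prove a
local limit theorem in $\ell^1$: the law of $LC_n$ is asymptotically the
convolution of a Gaussian density with the law obtained when the number of
omitted letters is held fixed.
\end{abstract}

\section{Introduction and Statement of Results}

Let $\mu$ and $\nu$ be probability measures on a finite alphabet, and let
$\bm X=(X_i)_{i\ge1}$ and $\bm Y=(Y_i)_{i\ge1}$ be independent sequences of
i.i.d.\ letters with respective laws $\mu$ and $\nu$. Write $X_{s:t}$ for the
word $X_s\cdots X_t$, write $LC(u,v)$ for the maximal length of a common
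subsequence of two words $u$ and $v$, and set $LC_n:=LC(X_{1:n},Y_{1:n})$. The
convergence of $\E LC_n/n$ goes back to Chv\'atal and Sankoff \cite{CS}. When
both laws are uniform on the same $m$ letters, the limit $\gamma_m^*$ satisfies
$\gamma_2^*\ge0.788071$, see \cite{Lu}, and $\sqrt m\,\gamma_m^*\to2$ as
$m\to\infty$, see \cite{KLM}.

Concerning fluctuations, Steele \cite{St} proved that $\Var LC_n\le n$. Lower
bounds of the same order were obtained in \cite{LM} and \cite{HM} when one
letter is much more likely than the others, and by Bonetto and Matzinger
\cite{BM} when a binary word is compared with a word containing a third letter.
Houdr\'e and Liu \cite{HL} extended this last result to the laws
\begin{equation}\label{eq:HL}
\mu(\alpha_i)=\frac{1-p}{m},\quad \nu(\alpha_i)=\frac1m\quad(1\le i\le m),
\qquad \mu(\alpha_{m+1})=p\in(0,1),
\end{equation}
for which they proved $\Var LC_n\ge C(p,m)n$. Deslandes and Houdr\'e
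\cite[Section 4.3]{DH} later revisited and improved this estimate. A central
limit theorem for identically distributed words, under a lower bound on the
variance, is the subject of \cite{HI}. These results describe $LC_n$ on the
scale $\sqrt n$. They do not give the order of $\bbP(LC_n=k)$, and they would
not prevent $LC_n$ from being, say, almost always even. We work here on the
scale of a single unit, and with arbitrary letter probabilities.

To describe the setting, let $\cC:=\{\alpha:\mu(\alpha)\nu(\alpha)>0\}$ be the
set of common letters. Throughout the paper we assume that
\begin{equation}\label{eq:A}
\text{the supports of $\mu$ and $\nu$ are different, and }\#\cC\ge2 .
\end{equation}
Exchanging the two words if necessary, we may and do suppose that
\[
q:=\mu(\cC)\le\nu(\cC),\qquad\text{so that}\qquad p:=1-q\in(0,1).
\]
Thus $p$ is the probability that a letter of $\bm X$ is omitted from $\bm Y$.
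This covers \eqref{eq:HL} for every $m\ge2$ and every $p$. Our first result is
as follows.

\begin{theorem}\label{thm:main}
Under \eqref{eq:A}, there are constants $0<c<C$, depending only on $\mu$ and
$\nu$, such that for all $n\ge1$ and all $k\in\{0,\ldots,n\}$,
\[
\frac{c}{\sqrt n}\exp\left(-\frac{C(k-\E LC_n)^2}{n}\right)
\le\bbP(LC_n=k)\le
\frac{C}{\sqrt n}\exp\left(-\frac{c(k-\E LC_n)^2}{n}\right).
\]
\end{theorem}

Summing over $k$ shows that $\E|LC_n-\E LC_n|^r$ is of order $n^{r/2}$ for every
$r>0$. The case $r=2$, for the laws \eqref{eq:HL}, is the main theorem of
\cite{HL}. Explicit constants for that case are given in
Section~\ref{sec:constants}.

Theorem~\ref{thm:main} still allows consecutive point probabilities to oscillate
by a bounded factor. The next result rules this out, in total variation.

\begin{theorem}\label{thm:shift}
Under \eqref{eq:A},
\[
\lim_{n\to\infty}\sum_{k\in\mathbb Z}
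\bigl|\bbP(LC_n=k+1)-\bbP(LC_n=k)\bigr|=0.
\]
In particular, $\bbP(LC_n\equiv j \bmod r)\to1/r$ for all integers $r\ge1$ and
$j$.
\end{theorem}

For the last result, let $\bm Z=(Z_i)_{i\ge1}$ be i.i.d.\ with law
$\tilde\mu:=\mu(\cdot\,|\,\cC)$, independent of $\bm Y$, and let
\[
L_n(t):=LC(Z_{1:t},Y_{1:n}),\qquad f_n(t):=\E L_n(t),\qquad
\gamma(x):=\lim_{n\to\infty}\frac{f_n(\lfloor xn\rfloor)}{n}\quad(x\ge0).
\]
By superadditivity the limit exists and is concave in $x$. It is also
nondecreasing and $1$-Lipschitz. The function $\gamma$ depends on $\tilde\mu$
and $\nu$, but not on $p$. Hence, for fixed $\tilde\mu$ and $\nu$, it is
differentiable at $q=1-p$ for all but countably many $p$. Let
$R_n:=L_n(\lfloor qn\rfloor)$. Its law is that of $LC_n$ given that $X_{1:n}$
has exactly $\lceil pn\rceil$ omitted letters.

\begin{theorem}\label{thm:llt}
Assume \eqref{eq:A}, and assume that $\gamma$ is differentiable at $q$. Then
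$a:=\gamma'(q)>0$ and, if $\varphi_n$ denotes the centered normal density with
variance $a^2pqn$,
\begin{equation}\label{eq:llt}
\lim_{n\to\infty}\sum_{k\in\mathbb Z}
\bigl|\bbP(LC_n=k)-\E\varphi_n(k-R_n)\bigr|=0 .
\end{equation}
Moreover, $\Var LC_n=a^2pqn+\Var R_n+o(n)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

From now on, $c$ and $C$ denote positive constants which depend only on $\mu$
and $\nu$ and may change from line to line. We use McDiarmid's inequality
\cite{McD}: if $S$ is a function of $r$ independent variables, each of which can
change it by at most $B$, then $\bbP(S-\E S\ge s)$ and $\bbP(S-\E S\le-s)$ are
at most $\exp(-2s^2/(rB^2))$ for $s\ge0$.

As in \cite{BM} and \cite{HL}, we start by removing the omitted letters. Let $N$
be binomial with parameters $n$ and $q$, independent of $(\bm Z,\bm Y)$, and let
$\beta(t):=\bbP(N=t)$. The letters of $X_{1:n}$ which belong to $\cC$ form a
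word distributed as $Z_{1:N}$, and the other ones cannot be matched. Therefore
\begin{equation}\label{eq:mix}
LC_n\stackrel{d}{=}L_n(N),\qquad
\bbP(LC_n=k)=\sum_t\beta(t)\,\bbP(L_n(t)=k).
\end{equation}
By Stirling's formula, for $0\le t\le n$,
\begin{equation}\label{eq:binom}
cn^{-1/2}e^{-C(t-qn)^2/n}\le\beta(t)\le Cn^{-1/2}e^{-c(t-qn)^2/n}.
\end{equation}

The map $t\mapsto L_n(t)$ has increments in $\{0,1\}$. For $k\ge0$, let
\[
\tau_k:=\inf\{t\ge0:L_n(t)\ge k\}\in[0,\infty],
\]
and set $\beta(\infty):=0$. For $1\le i\le t$, let
\[
D_i(t):=L_n(t)-LC(Z_{1:i-1}Z_{i+1:t},Y_{1:n})\in\{0,1\}
\]
be the loss caused by deleting the $i$-th letter. The following identity, whose
right-hand side does not depend on $i$, underlies both
Theorem~\ref{thm:main} and Theorem~\ref{thm:llt}.

\begin{lemma}\label{lem:flux}
For $1\le i\le t$ and $k\ge0$,\quad
$\bbP(L_n(t)=k,\ D_i(t)=1)=\bbP(\tau_k=t)$.
\end{lemma}

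\begin{proof}
The left-hand side equals $\bbP(L_n(t)\ge k)-\bbP(L_n(t)-D_i(t)\ge k)$, and
$L_n(t)-D_i(t)$ has the law of $L_n(t-1)$.
\end{proof}

Call $i\in\{1,\ldots,t+1\}$ an \emph{improving slot} of $Z_{1:t}$ if
$LC(Z_{1:i-1}\alpha Z_{i:t},Y_{1:n})=L_n(t)+1$ for some $\alpha\in\cC$, and let
$V_n(t)$ be the number of improving slots. The next estimate is proved in
Section~\ref{sec:slots}.

\begin{theorem}\label{thm:slots}
Under \eqref{eq:A}, there are $c_0>0$ and $0<\delta\le\min(p,q)$ such that, for
all $n\ge1$ and all integers $t\in I:=[(q-\delta)n,(q+\delta)n]$,
\[
\bbP(V_n(t)<c_0n)\le Ce^{-cn}.
\]
\end{theorem}

With Lemma~\ref{lem:flux}, it bounds the probability of being at level $k$ by
the probability of leaving that level.

\begin{lemma}\label{lem:key}
For $t\in I$ and $k\ge0$,
\begin{equation}\label{eq:key}
\bbP(L_n(t)=k)\le C\,\bbP(\tau_{k+1}=t+1)+Ce^{-cn}.
\end{equation}
Moreover, there is $c_1>0$ such that, for $n$ large enough and all $t\in I$,
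\begin{equation}\label{eq:slope}
f_n(t+1)-f_n(t)\ge c_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_0:=\min_{\alpha\in\cC}\tilde\mu(\alpha)$. For each $i\le t+1$,
inserting an independent letter of law $\tilde\mu$ in the $i$-th slot of
$Z_{1:t}$ gives a word distributed as $Z_{1:t+1}$. By Lemma~\ref{lem:flux},
\begin{align*}
(t+1)\,\bbP(\tau_{k+1}=t+1)
&=\sum_{i=1}^{t+1}\bbP\bigl(L_n(t+1)=k+1,\ D_i(t+1)=1\bigr)\\
&\ge\mu_0\,\E\bigl(V_n(t)\bm 1_{L_n(t)=k}\bigr)
\ge\mu_0c_0n\,\bbP\bigl(L_n(t)=k,\ V_n(t)\ge c_0n\bigr).
\end{align*}
As $t+1\le2n$, Theorem~\ref{thm:slots} gives \eqref{eq:key}. Summing the same
inequality over $k$ gives \eqref{eq:slope}, because
$\sum_{k\ge0}\bbP(\tau_{k+1}=t+1)=f_n(t+1)-f_n(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_0:=\lfloor qn\rfloor$ and $u:=|k-\E LC_n|\le n$. By \eqref{eq:mix},
\[
|\E LC_n-f_n(t_0)|\le\E|N-t_0|\le2\sqrt n,
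\]
so McDiarmid's inequality gives
\begin{equation}\label{eq:conc}
\bbP(|R_n-\E LC_n|\ge s)\le Ce^{-cs^2/n},\qquad s\ge0 .
\end{equation}

\emph{Upper bound.} Since $\bbP(N\notin I)\le Ce^{-cn}$, \eqref{eq:mix} and
\eqref{eq:key} imply
\[
\bbP(LC_n=k)\le C\sum_t\beta(t)\,\bbP(\tau_{k+1}=t+1)+Ce^{-cn}.
\]
If $\tau_{k+1}=t+1$, then $L_n(t)=k$, so that $u\le|t-t_0|+|R_n-\E LC_n|$. The
sum is therefore at most
\[
\max_{|t-t_0|\ge u/2}\beta(t)
+\bbP(|R_n-\E LC_n|\ge u/2)\max_t\beta(t)\le Cn^{-1/2}e^{-cu^2/n},
\]
by \eqref{eq:binom} and \eqref{eq:conc}. As $u\le n$, the term $Ce^{-cn}$ obeys
a bound of the same form.

\emph{Lower bound.} Let $s:=\lceil(u+4\sqrt n)/c_1\rceil$. There is $c_2>0$ such
that $[t_0-s,t_0+s]\subset I$ whenever $n$ is large and $u\le c_2n$. In that
case \eqref{eq:slope} gives
\[
f_n(t_0+s)\ge k+2\sqrt n,\qquad f_n(t_0-s)\le k-2\sqrt n .
\]
By McDiarmid's inequality, $L_n(t_0-s)<k\le L_n(t_0+s)$, and so
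$|\tau_k-t_0|\le s$, with probability at least $1-2e^{-4}>1/2$. Since
$\tau_k=t$ implies $L_n(t)=k$,
\[
\bbP(LC_n=k)\ge\E\beta(\tau_k)\ge\frac12\min_{|t-t_0|\le s}\beta(t)
\ge cn^{-1/2}e^{-Cu^2/n}.
\]
If $u>c_2n$, or if $n$ is bounded, it suffices to show that
$\bbP(LC_n=k)\ge e^{-Cn}$. Fix $\alpha\in\cC$. With probability
$\nu(\alpha)^n\mu(\alpha)^kp^{n-k}$, all the letters of $Y_{1:n}$ and of
$X_{1:k}$ equal $\alpha$, while those of $X_{k+1:n}$ lie outside $\cC$. On this
event $LC_n=k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slots}}\label{sec:slots}

This section adapts the counting of non-empty matches in \cite{BM} and \cite{HL}
to general letter distributions. The constant $C$ can be enlarged, so we may
take $n$ large.

Let $\tilde{\bm Y}$ be the sequence of those letters of $\bm Y$ which belong to
$\cC$. It is i.i.d.\ with law $\tilde\nu:=\nu(\cdot\,|\,\cC)$. When
$\tilde{\bm Y}$ is embedded greedily in $\bm Z$, the numbers of letters of
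$\bm Z$ consumed at the successive steps are i.i.d., with mean
\[
\lambda:=\sum_{\alpha\in\cC}\frac{\tilde\nu(\alpha)}{\tilde\mu(\alpha)}>1 .
\]
The inequality is strict because $\#\cC\ge2$. The law of large numbers gives
$\gamma(\lambda\nu(\cC))=\nu(\cC)$. Embedding $\bm Z$ in $\bm Y$ instead gives
$\gamma(x)=x$ for small $x$. So the concave function $\gamma(x)-x/\lambda$
vanishes at $0$ and at $\lambda\nu(\cC)>q$, and it is positive for small $x>0$.
It is then positive at $q$. Set
\[
\eta:=\frac12\Bigl(\gamma(q)-\frac q\lambda\Bigr)>0,\qquad
\delta:=\min(\eta/4,p),\qquad k_0:=\lceil(q/\lambda+\eta)n\rceil\le n .
\]
For $\epsilon\in(0,\eta/4]$ and an integer $B\ge1$, consider the following
events.
\begin{itemize}
\item[$E_1$:] $L_n(t)\ge k_0$ for all $t\in I$.
\item[$E_2$:] No word obtained by deleting at most $\epsilon n$ letters from
$\tilde Y_{1:k_0}$ is a subsequence of $Z_{1:\lfloor(q+\delta)n\rfloor}$.
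\item[$E_3$:] There are at most $\epsilon n/2$ indices $j\le k_0$ such that some
letter of $\cC$ is missing from $\tilde Y_{j:j+B-1}$.
\end{itemize}

\begin{lemma}\label{lem:events}
One can choose $\epsilon$ and $B$, independently of $n$, so that
$\bbP(E_1\cap E_2\cap E_3)\ge1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
Since $\gamma(q-\delta)\ge q/\lambda+7\eta/4$, the bound for $E_1$ follows from
McDiarmid's inequality applied to $L_n(\lceil(q-\delta)n\rceil)$.

For $E_2$, fix the set of deleted positions. At least $(q/\lambda+3\eta/4)n$
letters remain, and the greedy embedding of that many letters has mean length at
least $(q+\delta+\eta/2)n$. By Chernoff's bound, this length is at most
$(q+\delta)n$ with probability at most $e^{-c_3n}$, where $c_3>0$ does not
depend on $\epsilon$. There are at most $\sum_{j\le\epsilon n}\binom nj$ sets of
deleted positions, and this is at most $e^{c_3n/2}$ if $\epsilon$ is small
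enough.

Having fixed $\epsilon$, choose $B$ so that $\tilde Y_{1:B}$ misses a letter of
$\cC$ with probability at most $\epsilon/4$. The count in $E_3$ has mean at most
$\epsilon n/4$, and one letter changes it by at most $B$. McDiarmid's inequality
applies again.
\end{proof}

\begin{lemma}\label{lem:gaps}
On $E_1\cap E_2\cap E_3$, we have $V_n(t)\ge\epsilon n/(2B)$ for all $t\in I$.
\end{lemma}

\begin{proof}
Let $z_1\cdots z_k$ be a longest common subsequence of $Z_{1:t}$ and $Y_{1:n}$.
Fix an embedding of it in $Z_{1:t}$. Let $j_1<\cdots<j_k$ be the positions of
its greedy embedding in $\tilde{\bm Y}$, and let $j_0:=0$. This embedding only
uses letters coming from $Y_{1:n}$. Call $\{j:j_{s-1}<j<j_s\}$ the $s$-th gap.
By greediness, the letter $z_s$ does not occur in it.

By $E_1$ we have $j_k\ge k\ge k_0$, so each index $j\le k_0$ is either matched
or in a gap. The matched ones spell a subsequence of $Z_{1:t}$. Hence, by $E_2$,
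more than $\epsilon n$ indices $j\le k_0$ lie in gaps. If such an index lies in
the $s$-th gap and $j\le j_s-B$, then $z_s$ is missing from
$\tilde Y_{j:j+B-1}$. By $E_3$, this accounts for at most $\epsilon n/2$
indices. Each gap contains fewer than $B$ of the remaining ones, so at least
$\epsilon n/(2B)$ gaps are non-empty.

If the $s$-th gap is non-empty, insert one of its letters in $Z_{1:t}$, just
before the letter matched to $z_s$. This produces a common subsequence of length
$k+1$. Distinct gaps give distinct slots.
\end{proof}

Lemmas~\ref{lem:events} and \ref{lem:gaps} prove Theorem~\ref{thm:slots}, with
$c_0=\epsilon/(2B)$.

\section{Proofs of Theorems~\ref{thm:shift} and \ref{thm:llt}}\label{sec:local}

Both proofs need information on the increments of $L_n$ over a bounded number of
steps. We first prove a law of large numbers for these increments, and then a
coupling estimate. We will repeatedly use that, for fixed $i$, the total
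variation distance between $N$ and $N+i$ tends to zero. Random variables which
are undefined because $N$ is too small are set equal to $0$. This only concerns
events of vanishing probability.

\subsection{Increments of $L_n$}

For all words $u',u,v,y,w$,
\begin{align}
LC(u'uv,y)+LC(u,y)&\le LC(u'u,y)+LC(uv,y),\label{eq:monge1}\\
LC(u'u,y)+LC(u,yw)&\le LC(u'u,yw)+LC(u,y).\label{eq:monge2}
\end{align}
These are the classical Monge inequalities, see for example \cite{Ti}. To verify
them, draw alignments as monotone lattice paths whose diagonal steps are the
matches. Optimal paths for the two terms on the left must share a vertex, and
exchanging their tails gives paths for the two terms on the right. Taking single
letters for $u'$ and $v$ in \eqref{eq:monge1} shows that $f_n(t)$ is concave in
$t$. Exchanging the roles of the words, it is also concave in $n$.

The next lemma is an analog of the law of large numbers for Busemann functions
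in last passage percolation, see \cite{GRS}.

\begin{lemma}\label{lem:lln}
Let $\gamma$ be differentiable at $x>0$, and set $a_x:=\gamma'(x)$ and
$b_x:=\gamma(x)-xa_x$. There are numbers $\omega_x(K)$, tending to $0$ as
$K\to\infty$, such that for every sequence of integers $t=t(n)$ with $t/n\to x$,
\begin{gather}
f_n(t+1)-f_n(t)\to a_x,\qquad f_{n+1}(t)-f_n(t)\to b_x,\label{eq:incr}\\
\limsup_{n\to\infty}\E|L_n(t+K)-L_n(t)-a_xK|\le K\omega_x(K),\qquad K\ge1.
\label{eq:lln}
\end{gather}
\end{lemma}

\begin{proof}
By concavity, each increment in \eqref{eq:incr} lies between the difference
quotients over the $\lfloor\epsilon n\rfloor$ preceding steps and over the
$\lfloor\epsilon n\rfloor$ following steps. These converge to difference
quotients of $(x',y')\mapsto y'\gamma(x'/y')$, whose gradient at $(x,1)$ is
$(a_x,b_x)$. Letting $\epsilon\to0$ gives \eqref{eq:incr}.

Next fix $\epsilon>0$, and let $M:=\lceil K/\epsilon\rceil$ and
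$M':=\lfloor xM\rfloor$. For $s\in\{0,K\}$, let
\[
S_s:=L_n(t+s)-L_{n-M}(t-M'),\qquad
S_s^0:=LC(Z_{t-M'+1:t+s},Y_{n-M+1:n}).
\]
By superadditivity $S_s\ge S_s^0$, and so
\[
\E|S_s-\E S_s|\le\E|S_s^0-\E S_s^0|+2(\E S_s-\E S_s^0).
\]
The first term on the right is at most $\sqrt{M+M'+K}$, by the Efron--Stein
inequality. By \eqref{eq:incr}, the second converges, as $n\to\infty$, to
\[
2\bigl(a_x(M'+s)+b_xM-f_M(M'+s)\bigr).
\]
Neither bound depends on the sequence $t(n)$. Divide their sum by $K$ and let
$K\to\infty$. The limit is $0$ for $s=0$, and it is
$2(\gamma(x)+a_x\epsilon-\gamma(x+\epsilon))/\epsilon$ for $s=K$, which tends to
$0$ with $\epsilon$. Finally $S_K-S_0=L_n(t+K)-L_n(t)$, and the mean of this
difference tends to $a_xK$.
\end{proof}

As the sequence $t(n)$ is arbitrary, \eqref{eq:incr} and \eqref{eq:lln} hold
uniformly for $|t-xn|\le 2n^{2/3}$.

\subsection{A coupling estimate}

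Let $u,\hat u,y,\hat y$ be random finite words with any joint law. Let
$(z_i)_{i\ge1}$ and $(w_j)_{j\ge1}$ be i.i.d.\ sequences with laws $\tilde\mu$
and $\nu$, independent of each other and of $(u,\hat u,y,\hat y)$. Set
\[
F(i,j):=LC(uz_{1:i},yw_{1:j}),\qquad h(i,j):=F(i,j)-F(i-1,j).
\]
Define $\hat F$ and $\hat h$ in the same way from $\hat u$ and $\hat y$, and let
$G:=F-\hat F$. We show that if $F$ and $\hat F$ have nearly the same slope, then
most of their individual increments become equal.

\begin{lemma}\label{lem:coupling}
For every $K\ge1$ there is $C_K<\infty$, depending only on $K$, $\mu$ and $\nu$,
such that for all $T\ge1$, with $W:=T^2$,
\[
\frac1W\sum_{i=1}^W\bbP\bigl(h(i,T)\ne\hat h(i,T)\bigr)\le\theta+\frac{C_K}{T},
\qquad
\theta:=\max_{\substack{0\le i<W\\0\le j<T}}\frac{\E|G(i+K,j)-G(i,j)|}{K}.
\]
\end{lemma}

The proof uses the known description of the LCS recursion as an exclusion
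process, or sorting network, see \cite{Bu} and \cite{KT}. The principle that
opposite discrepancies annihilate is that of Liggett \cite{Li}. Here the cells
of the network are not independent, and we force annihilations by means of
periodic words.

\begin{proof}
Let $v(i,j):=1-F(i,j)+F(i,j-1)$. Regard $(v(i-1,j),h(i,j-1))\in\{0,1\}^2$ as the
input of the cell $(i,j)$, and $(h(i,j),v(i,j))$ as its output. The recursion
\[
F(i,j)=\max\{F(i-1,j),\,F(i,j-1),\,F(i-1,j-1)+\bm1_{z_i=w_j}\}
\]
says that the output equals the input if $z_i=w_j$, and that it is the input
sorted in increasing order otherwise. The same holds for $\hat F$. Neither
operation increases the Hamming distance between the two systems. Let
$d(i,j)\ge0$ be the amount by which this distance drops in the cell $(i,j)$.
Summing over a rectangle, the interior edges cancel, so
\begin{equation}\label{eq:budget}
\sum_{i=1}^{i_0}\sum_{j=1}^{j_0}d(i,j)\le i_0+j_0 .
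\end{equation}
For the same reason, $U(j):=\sum_{i=1}^W|h(i,j)-\hat h(i,j)|$ satisfies
$U(j)\le U(j-1)+1$.

Call $(i,j)$ \emph{mixed} if $h(i+r,j)-\hat h(i+r,j)$, $1\le r\le K$, takes both
values $1$ and $-1$. Fix a prime $P>K$, and let $Q:=P^3$ and $S:=Q+P$. We claim
that, for some $c_K>0$ and all $i,j\ge0$,
\begin{equation}\label{eq:mixed}
c_K\,\bbP\bigl((i,j)\text{ is mixed}\bigr)
\le\E\sum_{r,s=1}^{S}d(i+r,j+s).
\end{equation}
Condition on $u,\hat u,y,\hat y$, $z_{1:i+K}$ and $w_{1:j}$. These determine
whether $(i,j)$ is mixed, and we suppose that it is. As $\#\cC\ge2$, the word
$z_{i+1:i+K}$ extends to a non-constant word of length $P$ over $\cC$. Let
$\zeta_1\zeta_2\cdots$ be the periodic repetition of that word. With conditional
probability at least some $c_K>0$,
\begin{equation}\label{eq:pattern}
z_{i+1:i+S}=\zeta_{1:S}\quad\text{and}\quad w_{j+1:j+Q}=\zeta_{1:Q}.
\end{equation}
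Assume \eqref{eq:pattern}, and for $0\le s\le Q$ let
\[
\xi_s:=\bigl(h(i+s+r,j+s)\bigr)_{1\le r\le P}\in\{0,1\}^P .
\]
For $1\le s\le Q$, the letters agree in the cells $(i+s,j+s)$ and $(i+s+P,j+s)$.
Hence $v(i+s,j+s)$ is the first entry of $\xi_{s-1}$, and $v(i+s+P-1,j+s)$ is
the last entry of $\xi_s$. The cells in between therefore turn $\xi_{s-1}$ into
$\xi_s$ as follows: for $r=1,\ldots,P-1$ in turn, the cell $(i+s+r,j+s)$ sorts
the entries $r$ and $r+1$ if $\zeta_{s+r}\ne\zeta_s$, and does nothing
otherwise.

Since $P$ is prime and $\zeta$ is not constant, no $r\in\{1,\ldots,P-1\}$ is a
period of $\zeta$. So during any $P$ consecutive steps, each pair of adjacent
entries is compared at least once. Unless the vector is already sorted, its
number of inversions drops during these steps. There are at most $P^2$
inversions, so $\xi_Q$ is sorted, and so is its counterpart $\hat\xi_Q$. Sorting
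preserves the sum of the entries, whence
\[
\sum_{r=1}^P|\xi_Q(r)-\hat\xi_Q(r)|
=\Bigl|\sum_{r=1}^P\bigl(\xi_0(r)-\hat\xi_0(r)\bigr)\Bigr|
<\sum_{r=1}^P|\xi_0(r)-\hat\xi_0(r)|,
\]
the inequality being strict because $(i,j)$ is mixed. Thus $d\ge1$ in one of the
cells involved, which proves \eqref{eq:mixed}.

By \eqref{eq:budget} and \eqref{eq:mixed}, the expected number of mixed points
with $0\le i<W$ and $0\le j<T$ is at most $c_K^{-1}S^2(W+T+2S)\le C_K'W$. Fix a
row $j<T$ whose contribution is at most $C_K'W/T$. The sum
$\sum_{r=1}^K|h(i+r,j)-\hat h(i+r,j)|$ is always at most $K$, and it equals
$|G(i+K,j)-G(i,j)|$ when $(i,j)$ is not mixed. Adding these sums over
$0\le i<W$ counts $K$ times each column between $K$ and $W$. Consequently,
\[
\E U(T)\le T+\E U(j)\le T+K+\theta W+C_K'W/T,
\]
and it remains to divide by $W=T^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

Deleting one letter of $\bm Z$ preserves its law. By Lemma~\ref{lem:coupling},
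the deletion lowers most later stretches of $L_n$ by a constant, $0$ or $1$. We
deduce that lowering $L_n$ by $1$ has little effect on its local averages.

It is enough to show that, for arbitrary functions $g_n:\mathbb Z\to[0,1]$,
every subsequence has a further subsequence along which
\begin{equation}\label{eq:goal}
\E g_n(L_n(N))-\E g_n(L_n(N)-1)\to0 .
\end{equation}
Pass to a subsequence along which the finite-dimensional distributions of
\[
\bigl(g_n(L_n(N+i)),\ g_n(L_n(N+i)-1)\bigr)_{i\in\mathbb Z}
\]
converge. The limit is stationary, since $N$ is independent of the words and its
law is asymptotically shift invariant. For $K\ge1$, let
\[
A(t):=\frac1K\sum_{i=0}^{K-1}g_n(L_n(t-i)),\qquad
B(t):=\frac1K\sum_{i=0}^{K-1}g_n(L_n(t-i)-1).
\]
The mean ergodic theorem, applied to the limiting process, provides numbers
$\epsilon_K\to0$ such that, for every $r\ge0$,
\begin{equation}\label{eq:ergodic}
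\lim_n\bigl(\E|A(N+r)-A(N)|+\E|B(N+r)-B(N)|\bigr)\le\epsilon_K .
\end{equation}
The left-hand side of \eqref{eq:goal} is $\E(A(N)-B(N))+o(1)$. So it suffices to
prove that $\Psi:=|A(N)-B(N)|$ satisfies
\begin{equation}\label{eq:psi}
c_1\limsup_n\E\Psi\le2\epsilon_K .
\end{equation}

Define $L_n'$ and $A'$ like $L_n$ and $A$, from the sequence $\bm Z$ with
$Z_{N+1}$ deleted. Then $(L_n',N)$ has the law of $(L_n,N)$, and $A'(N)=A(N)$.
For $r\ge0$, let
\[
\Delta_r:=L_n(N+r+1)-L_n'(N+r)\in\{0,1\}.
\]
Apply Lemma~\ref{lem:coupling} with $u=Z_{1:N+1}$, $\hat u=Z_{1:N}$,
$y=\hat y=Y_{1:n-T}$, $z_i=Z_{N+1+i}$ and $w_j=Y_{n-T+j}$. Here $G$ takes its
values in $\{0,1\}$ and $G(r,T)=\Delta_r$. Hence, for $n\ge T$,
\[
\frac1W\sum_{r=1}^W\bbP(\Delta_r\ne\Delta_{r-1})
\le\rho_T:=\inf_{K'\ge1}\Bigl(\frac1{K'}+\frac{C_{K'}}T\Bigr),
\]
and $\rho_T\to0$ as $T\to\infty$. If $r\ge K$ and
$\Delta_r=\cdots=\Delta_{r-K+1}=1$, then $A'(N+r)=B(N+r+1)$, and therefore
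\[
\Psi\le|A'(N)-A'(N+r)|+|B(N+r+1)-B(N)|.
\]
Since $\Psi\le1$, it follows from \eqref{eq:ergodic} that
\begin{equation}\label{eq:upper}
\limsup_n\frac1W\sum_{r=0}^{W-1}\E(\Psi\Delta_r)
\le2\epsilon_K+K\rho_T+\frac KW .
\end{equation}

Now $\Psi$ is a function of $N$, $Z_{1:N}$ and $\bm Y$. Given these,
$L_n'(N+r)$ and $L_n(N+r)$ have the same law. The sum in \eqref{eq:upper} thus
telescopes:
\[
\sum_{r=0}^{W-1}\E(\Psi\Delta_r)=\E\bigl(\Psi\,(L_n(N+W)-L_n(N))\bigr).
\]
Choose $x\in(q,q+\delta)$ at which $\gamma$ is differentiable. By
\eqref{eq:slope}, $\gamma'(x)\ge c_1$. On the event $N\le\lfloor xn\rfloor$,
whose probability tends to $1$, put $\lfloor xn\rfloor-N$ new independent
letters of law $\tilde\mu$ in front of $\bm Z$. By \eqref{eq:monge1}, this can
only decrease the gain due to the letters $Z_{N+1:N+W}$. Given $N$, the new gain
has the law of $L_n(\lfloor xn\rfloor+W)-L_n(\lfloor xn\rfloor)$. By
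\eqref{eq:lln}, the left-hand side of \eqref{eq:upper} is then at least
$c_1\limsup_n\E\Psi-\omega_x(W)$. Letting $T\to\infty$ gives \eqref{eq:psi}.
\qed

\subsection{Proof of Theorem~\ref{thm:llt}}

Assume now that $\gamma$ is differentiable at $q$, and write $\omega=\omega_q$.
By \eqref{eq:slope}, $a\ge c_1>0$. For $r\ge0$, let
\[
D^{(r)}:=D_{N-r}(N).
\]
Lemma~\ref{lem:flux} computes $\E(D^{(r)}\bm1_{L_n(N)=k})$ for each $r$. To
recover $\bbP(L_n(N)=k)$, we find an average of the $D^{(r)}$ which is nearly
constant.

Let $\cG_M$ be the $\sigma$-field generated by $N$, $Z_{N-M+1:N}$ and
$Y_{n-M+1:n}$. A $\{0,1\}$-valued random variable $\xi$, depending on $n$, is
called \emph{local} if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\E|\xi-\E(\xi\,|\,\cG_M)|=0 .
\]
Equivalently, for $M$ large and then $n$ large, $\xi$ coincides with a
$\cG_M$-measurable variable outside an event of arbitrarily small probability.
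So a fixed $\{0,1\}$-valued function of finitely many local variables, and of
finitely many final letters of $Z_{1:N}$ and $Y_{1:n}$, is local.

\begin{lemma}\label{lem:local}
For every fixed $r\ge0$, $D^{(r)}$ is local.
\end{lemma}

\begin{proof}
We first show that $L_n(N)-L_n(N-1)$ is local. Let
\[
\sigma_M(t):=\E\Var\bigl(L_n(t)-L_n(t-1)\,\big|\,Z_{t-M+1:t},Y_{n-M+1:n}\bigr).
\]
For $|t-qn|\le n^{2/3}$, apply Lemma~\ref{lem:coupling} with $u=Z_{1:t}$,
$y=Y_{1:n-T}$, $z_i=Z_{t+i}$, $w_j=Y_{n-T+j}$, and with $(\hat u,\hat y)$ an
independent copy of $(u,y)$. By \eqref{eq:lln}, $\theta\le2\omega(K)+o(1)$,
uniformly in $t$. Given $z_{1:i}$ and $w_{1:T}$, the variables $h(i,T)$ and
$\hat h(i,T)$ are i.i.d. Hence, for $1\le i\le W$,
\[
\bbP\bigl(h(i,T)\ne\hat h(i,T)\bigr)
=2\,\E\Var\bigl(h(i,T)\,\big|\,z_{1:i},w_{1:T}\bigr)\ge2\sigma_W(t+i).
\]
Average over $i$, integrate over $t$ against the law of $N$, and use the
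asymptotic shift invariance of that law. This gives
\[
\limsup_n\E\sigma_W(N)\le\omega(K)+C_K/T .
\]
Letting $T\to\infty$ and then $K\to\infty$ proves the claim. The same argument
shows that, for fixed $i,j\ge0$,
\begin{equation}\label{eq:H}
L_{n-j}(N-i)-L_{n-j}(N-i-1)\quad\text{is local.}
\end{equation}

Next, let $t:=N-r-1$. Let $E$ be the event that $Z_{t+1:N}$ is a subsequence of
$Y_{n-J+1:n}$, and that the letters of $Y_{n-J+1:n}$ belonging to $\cC$ form a
subsequence of $Z_{t-J'+1:t}$. Taking $J$ and then $J'$ large makes
$\liminf_n\bbP(E)$ as close to $1$ as we wish. On $E$, for $v=Z_{t+1:N}$ and for
$v=Z_{t+2:N}$,
\[
LC(Z_{1:t}v,Y_{1:n})
=\max_{0\le j\le J}\bigl(L_{n-j}(t)+LC(v,Y_{n-j+1:n})\bigr).
\]
Indeed, $v$ is entirely matched when $j=J$, so larger values of $j$ do no
better. For the same reason, on $E$ and for $0\le j\le J$,
\[
L_{n-j}(t)=\max_{0\le i\le J'}
\bigl(L_{n-J}(t-i)+LC(Z_{t-i+1:t},Y_{n-J+1:n-j})\bigr).
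\]
So, on $E$, $D^{(r)}$ is a fixed function of finitely many final letters and of
the differences $L_{n-J}(t-i)-L_{n-J}(t)$, $i\le J'$. The lemma now follows from
\eqref{eq:H}.
\end{proof}

\begin{lemma}\label{lem:far}
For fixed $r\ge M\ge1$,\quad $\E|\E(D^{(r)}\,|\,\cG_M)-a|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\chi(t,j):=LC(Z_{1:t},Y_{1:j})-LC(Z_{2:t},Y_{1:j})$. When $N>r$, deleting
$Z_{N-r}$ and deleting $Z_1$ leave words with the same conditional law given
$\cG_M$ and $\bm Y$. So on this event,
\[
\E(D^{(r)}\,|\,\cG_M)=\E(\chi(N,n)\,|\,\cG_M).
\]
By \eqref{eq:monge1} and \eqref{eq:monge2}, both $\chi(N,n)$ and
$\chi(N-M,n-M)$ are at most $\chi(N-M,n)$. By \eqref{eq:incr}, the means of all
three tend to $a$. Hence $\E|\chi(N,n)-\chi(N-M,n-M)|\to0$. Finally,
\[
\E\bigl(\chi(N-M,n-M)\,\big|\,\cG_M\bigr)=f_{n-M}(N-M)-f_{n-M}(N-M-1),
\]
which is bounded and tends to $a$ in probability.
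\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
Fix $J\ge1$, and let $r_1:=0$. Given $r_i$, use Lemma~\ref{lem:local} to choose
$M_i\ge1$ with
\[
\limsup_n\E|D^{(r_i)}-\E(D^{(r_i)}\,|\,\cG_{M_i})|\le1/J,
\]
and then choose $r_{i+1}>\max(r_i,M_i)$. For $i<j$, replacing $D^{(r_i)}$ by its
conditional expectation and applying Lemma~\ref{lem:far} to $D^{(r_j)}$ gives
\[
\limsup_n\bigl|\E\bigl((D^{(r_i)}-a)(D^{(r_j)}-a)\bigr)\bigr|\le1/J .
\]
So $\bar D:=J^{-1}\sum_{i=1}^JD^{(r_i)}$ satisfies
$\limsup_n\E(\bar D-a)^2\le2/J$. By Lemma~\ref{lem:flux},
\[
\E\bigl(\bar D\,\bm1_{L_n(N)=k,\,N>r_J}\bigr)
=\sum_{t>r_J}\beta(t)\,\bbP(\tau_k=t).
\]
For each $t$, at most one $k$ has $\tau_k=t$. Therefore
\[
\sum_{k\ge0}|a\,\bbP(LC_n=k)-\E\beta(\tau_k)|
\le\E|\bar D-a|+2\,\bbP(N\le r_J),
\]
and, since $J$ is arbitrary,
\begin{equation}\label{eq:hitting}
\sum_{k\ge0}|a\,\bbP(LC_n=k)-\E\beta(\tau_k)|\to0 .
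\end{equation}

It remains to evaluate $\E\beta(\tau_k)$. Cutting an interval into blocks of
length $K$ and using \eqref{eq:lln}, we get, uniformly for $|s|\le n^{2/3}$,
\[
\E|L_n(t_0+s)-R_n-as|\le(\omega(K)+o(1))|s|+K .
\]
The expression inside the absolute value is $1$-Lipschitz in $s$. Hence, for
every fixed $B>0$,
\begin{equation}\label{eq:linear}
n^{-1/2}\max_{|s|\le B\sqrt n}|L_n(t_0+s)-R_n-as|\to0
\quad\text{in probability.}
\end{equation}
Fix $A>0$, and let $k=k(n)$ be any integers with $|k-\E LC_n|\le A\sqrt n$. By
\eqref{eq:conc}, $(k-R_n)/\sqrt n$ is tight. Since $L_n$ is nondecreasing and
$a>0$, \eqref{eq:linear} implies
\[
n^{-1/2}\Bigl(\tau_k-t_0-\frac{k-R_n}{a}\Bigr)\to0\quad\text{in probability.}
\]
The de Moivre--Laplace local theorem states that
$\sqrt n\,\sup_t|\beta(t)-a\varphi_n(a(t-t_0))|\to0$. By bounded convergence,
\[
\sqrt n\,\max_{|k-\E LC_n|\le A\sqrt n}
|\E\beta(\tau_k)-a\,\E\varphi_n(k-R_n)|\to0 .
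\]
With \eqref{eq:hitting}, this shows that the terms of \eqref{eq:llt} with
$|k-\E LC_n|\le A\sqrt n$ have a vanishing sum. By Theorem~\ref{thm:main} and
\eqref{eq:conc}, the upper limit of the sum of the other terms tends to $0$ as
$A\to\infty$. This proves \eqref{eq:llt}.

Finally, $n^{-1/2}(L_n(N)-R_n-a(N-t_0))$ tends to $0$ in probability by
\eqref{eq:linear}. It is dominated by $n^{-1/2}|N-t_0|$, whose fourth moment is
bounded, so it also tends to $0$ in $L^2$. Since $R_n$ and $N$ are independent
and $\Var R_n\le n$, the formula for the variance follows.
\end{proof}

\section{Estimation of the Constants}\label{sec:constants}

We have not tracked the constants of Theorem~\ref{thm:main}. For the variance,
however, the Monge inequalities give explicit values. Assume in this section
that $\tilde\mu=\nu$, as is the case in \eqref{eq:HL}.

If $N'$ is binomial with parameters $n-1$ and $q$, then
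$\Cov(L_n(N),N)=npq\,\E(f_n(N'+1)-f_n(N'))$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Var LC_n\ge npq\,\bigl(\E(f_n(N'+1)-f_n(N'))\bigr)^2 .
\end{equation}
By concavity, the increment in \eqref{eq:cs} is at least $f_n(n)-f_n(n-1)$. By
\eqref{eq:monge2}, the latter is at least $f_{n-1}(n)-f_{n-1}(n-1)$. Since
$f_{n-1}(n)=f_n(n-1)$ by symmetry, these two differences add up to
$f_n(n)-f_{n-1}(n-1)\ge f_1(1)$. So the increment is at least $f_1(1)/2$.

For large $n$ one can do better. By concavity, the lower limit of the
expectation in \eqref{eq:cs} is at least the right derivative of $\gamma$ at
$q$, hence at least $(\gamma(1)-\gamma(q))/p$. The function
$(x,y)\mapsto y\gamma(x/y)$ is concave and symmetric, so
$\gamma(q)\le\gamma(1)(1+q)/2$. The lower limit is therefore at least
$\gamma(1)/2$.

For the laws \eqref{eq:HL}, $f_1(1)=1/m$ and $\gamma(1)=\gamma_m^*$, and we
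obtain
\[
\Var LC_n\ge\frac{p(1-p)}{4m^2}\,n\quad\text{for all }n\ge1,\qquad
\liminf_{n\to\infty}\frac{\Var LC_n}{n}\ge\frac{(\gamma_m^*)^2}{4}\,p(1-p).
\]
The factor $(\gamma_m^*)^2/4$ exceeds $0.155$ for $m=2$, by \cite{Lu}, and it is
asymptotic to $1/m$ as $m\to\infty$, by \cite{KLM}. For comparison, the constant
obtained in \cite[Section 4]{HL} is at most $p(1-p)/(256000\,m^2)$.

\section{Concluding Remarks}

\begin{itemize}
\item Under the assumptions of Theorem~\ref{thm:llt}, the total variation
distance between $LC_n$ and $LC_n+h_n$ tends to $0$ for all integers
$h_n=o(\sqrt n)$. Indeed,
$\sum_k|\varphi_n(k+h_n)-\varphi_n(k)|\le C|h_n|/\sqrt n$.

\item Under the same assumptions, any limit theorem on the scale $\sqrt n$ is
automatically local. Suppose that $(LC_n-\E LC_n)/\sqrt n$ converges in law
along a subsequence. Then the limit has a smooth density $g$ and, along that
subsequence,
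\[
\sum_k\Bigl|\bbP(LC_n=k)-\frac1{\sqrt n}\,
g\Bigl(\frac{k-\E LC_n}{\sqrt n}\Bigr)\Bigr|\to0 .
\]
To see this, use \eqref{eq:conc} to extract a limit law of
$(R_n-\E LC_n)/\sqrt n$, and apply \eqref{eq:llt}. The function $g$ is the
convolution of that law with the centered normal density of variance $a^2pq$. We
do not identify the limiting law of $R_n$, so we do not claim that $g$ is
Gaussian.

\item Theorems~\ref{thm:main} and \ref{thm:shift} hold for every $p$, while
Theorem~\ref{thm:llt} leaves out the possible corners of $\gamma$. The absence
of corners is proved in \cite{JRS} for the corner growth model, whose weights,
unlike the matches between two words, are independent. We have not addressed
that question here.

\item The proofs rely on the binomial fluctuations of $N$. They give no
information when $\mu$ and $\nu$ have the same support, and in particular none
for two uniform words over the same alphabet.
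\end{itemize}

\begin{thebibliography}{99}

\bibitem{BM} F.~Bonetto and H.~Matzinger. Fluctuations of the longest common
subsequence in the asymmetric case of 2- and 3-letter alphabets.
\emph{ALEA}, 2:195--216, 2006.

\bibitem{Bu} R.~Bundschuh. Asymmetric exclusion process and extremal statistics
of random sequences. \emph{Phys. Rev. E}, 65:031911, 2002.

\bibitem{CS} V.~Chv\'atal and D.~Sankoff. Longest common subsequences of two
random sequences. \emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{DH} C.~Deslandes and C.~Houdr\'e. Variance bounds: some old and some
new. arXiv:2401.03063.

\bibitem{GRS} N.~Georgiou, F.~Rassoul-Agha, and T.~Sepp\"al\"ainen. Stationary
cocycles and Busemann functions for the corner growth model.
\emph{Probab. Theory Related Fields}, 169:177--222, 2017.

\bibitem{HI} C.~Houdr\'e and \"U.~I\c{s}lak. A central limit theorem for the
length of the longest common subsequences in random words. arXiv:1408.1559.

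\bibitem{HL} C.~Houdr\'e and Q.~Liu. On the variance of the length of the
longest common subsequences in random words with an omitted letter.
arXiv:1812.09552.

\bibitem{HM} C.~Houdr\'e and J.~Ma. On the order of the central moments of the
length of the longest common subsequences in random words. arXiv:1212.3265.

\bibitem{JRS} C.~Janjigian, F.~Rassoul-Agha, and T.~Sepp\"al\"ainen.
Differentiability of the shape function in the planar corner growth model.
arXiv:2611.33433.

\bibitem{KLM} M.~Kiwi, M.~Loebl, and J.~Matou\v{s}ek. Expected length of the
longest common subsequence for large alphabets. \emph{Adv. Math.},
197:480--498, 2005.

\bibitem{KT} P.~Krusche and A.~Tiskin. String comparison by transposition
networks. arXiv:0903.3579.

\bibitem{LM} J.~Lember and H.~Matzinger. Standard deviation of the longest
common subsequence. \emph{Ann. Probab.}, 37:1192--1235, 2009.

\bibitem{Li} T.~M. Liggett. Coupling the simple exclusion process.
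\emph{Ann. Probab.}, 4:339--356, 1976.

\bibitem{Lu} G.~S. Lueker. Improved bounds on the average length of longest
common subsequences. \emph{J. ACM}, 56(3):Article 17, 2009.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University
Press, 1989.

\bibitem{St} J.~M. Steele. An Efron--Stein inequality for nonsymmetric
statistics. \emph{Ann. Statist.}, 14:753--758, 1986.

\bibitem{Ti} A.~Tiskin. Semi-local string comparison: algorithmic techniques and
applications. arXiv:0707.3619.

\end{thebibliography}

\end{document}
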